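# Integral Connectivity Splitting for Survivable Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Connectivity-splitting models divide a survivable network into fractional parts, each providing a share of every connectivity requirement. We show that in Eulerian networks the parts can be edge-disjoint subnetworks. For every $0<\varepsilon<1$ and every $k$, an Eulerian network has $k$ edge-disjoint subnetworks in each of which every node pair of edge-connectivity $\lambda$ keeps at least $(1-\varepsilon)\lambda/k-O(\varepsilon^{-9})$ edge-disjoint paths. The loss does not depend on the size of the network or on the number of connectivity levels. This proves Lau's Steiner network packing conjecture, in an asymptotically sharp form, for Eulerian networks, and for every network once the edges of a single forest are duplicated. Without duplication, we prove the conjecture when all terminals must be connected and each component formed by the Steiner nodes has a bounded number of odd-degree nodes. We also show that a solution of the cutset relaxation in which every cutset has large value can be rounded, without duplication or added cost, so that every cutset loses only a small fraction of its value. The proofs are not algorithmic, and we do not settle the conjecture for general networks.

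## 1. Introduction

A network with redundant routes often has to serve several purposes at once. Its owner might lease it to competing carriers, or reserve separate facilities for separate services. Each user then wants a physically separate subnetwork that still protects its customers, and different customers need different amounts of protection. Dividing the network well for one class of customers is of little use if the same division cuts off another class.

Let $G=(N,E)$ be an undirected network, possibly with parallel edges. Write $d_G(S)$ for the number of edges in the cutset between $S$ and $N\setminus S$, and $\lambda_G(u,v)$ for the maximum number of edge-disjoint $u$–$v$ paths. In the **survivable network design (SND) problem**, each node pair has a nonnegative integer requirement $r_{uv}$. A subnetwork $F$ is a *feasible design* if $\lambda_F(u,v)\ge r_{uv}$ for all pairs. Nodes with some positive requirement are *terminals*, and the others are *Steiner nodes*. The problem is *unitary* if the requirements force all terminals into one component. We call $G$ *Eulerian* if all its degrees are even.

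Balakrishnan, Magnanti, and Mirchandani [2000] strengthened the cutset formulation of this problem by splitting a design into two parts that share the requirements of its critical cutsets. Their parts are fractional: they give each part a fixed share of every edge of the multi-connected subnetwork. This paper asks when the parts can be integral. Fractionally, $G$ splits into $k$ feasible designs exactly when $\lambda_G(u,v)\ge kr_{uv}$ for all pairs. Lau [2005] conjectured that integrality costs only a constant factor.

**Steiner network packing conjecture.** *There is an absolute constant $C$ such that, if $\lambda_G(u,v)\ge Ckr_{uv}$ for all pairs, then $G$ contains $k$ edge-disjoint feasible designs.*

The literature has settled several cases with a single connectivity level. Nash-Williams [1961] and Tutte [1961] treated spanning trees, and Kriesell [2003] treated Steiner trees when the Steiner nodes have even degree. Lau [2005, 2007] proved the conjecture for Steiner trees and forests. Chekuri and Shepherd [2008] obtained the factor 2 for Steiner forests in Eulerian networks and raised the corresponding decomposition question for general requirements. The theorem of Jain [2001] gives a fractional packing of integral designs with factor 2.

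Multiple levels cause a different difficulty. Overlaying forests loses a factor that grows with the requirements. Assigning edges at random divides all cutsets evenly, but needs connectivity of order $k\log|N|$ (Karger [1999]). For uniform requirements, Bang-Jensen and Yeo [2004] asked whether a network can be halved with only a constant additive loss; see Pritchard [2010] and Klein, Olver, and Yeoh [2026]. The strong thin tree theorem (OpenAI [2026]) supplies a spanning tree that takes a small share of every cutset. We need each part to receive a full share, and we do not use that theorem.

This paper proves the conjecture, with any number of connectivity levels, in three settings:

- Eulerian networks with arbitrary requirements. Here $\lambda_G(u,v)\ge k\,[(1+\varepsilon)r_{uv}+O(\varepsilon^{-9})]$ for the pairs with $r_{uv}>0$ suffices.
- Arbitrary networks, under the same condition, if the edges of one forest may be used twice.
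- Unitary problems without duplication, with a constant that depends on the largest number of odd-degree nodes in a component formed by the Steiner nodes.

Section 2 shows how to divide all the cutsets of a highly connected network evenly, even when small connected sets of edges must stay together. Following Anari and Oveis Gharan [2015], we add an auxiliary network that is small on every cutset but lowers effective resistances. We then apply a signing theorem descended from Marcus, Spielman, and Srivastava [2015]. Their lower-bound examples show that one cannot lower every resistance in this way. We use a random tree exchange procedure and a fixed point argument to show that each remaining edge is short along a tree, and we sign those edges by a separate rule.

Section 3 derives the packing results. It also addresses a question of Kumar and Swamy [2025] on rounding the cutset relaxation for nonuniform requirements.

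## 2. Splitting all the cutsets of a network

### 2.1 Units and the balancing theorem

Fix an integer $m\ge1$. A *unit* is a connected loopless multigraph on a subset of $N$ with between $1$ and $m$ edges, and hence at most $2m$ nodes. A *system* $\mathcal U$ is a finite collection of units, with repetitions allowed. Let $d(S)=\sum_{g\in\mathcal U}d_g(S)$. When $m=1$, a system is an ordinary network.

**Theorem 1.**

*There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1$, let $\mathcal U$ be a system, and let $T$ be a random spanning tree on $N$ with any distribution. Then there are signs $\xi_g\in\{-1,1\}$ such that, for all $S\subseteq N$,*

$$\Big|\sum_{g\in\mathcal U}\xi_g d_g(S)\Big|\le \varepsilon\, d(S)+C_0m^{16}\varepsilon^{-5}\,\mathbf E[d_T(S)].\tag{2.1}$$

The proof occupies Sections 2.2 to 2.4. It uses Brouwer's fixed point theorem and the following known results.

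*Signing theorem* (Kyng, Luh, and Song [2020]). If vectors $a_i$ satisfy $\sum_i a_ia_i^{\top}\preceq I$ and $\|a_i\|^2\le\sigma$, then some signs $\xi_i$ satisfy $\|\sum_i\xi_ia_ia_i^{\top}\|\le4\sqrt\sigma$.

*Electrical networks.* Given conductances $c_e$, the energy of a node vector $f$ is $\sum_{e=uv}c_e(f_u-f_v)^2$. The effective resistance $R_e$ of $e=uv$ is the least number for which $(f_u-f_v)^2$ is at most $R_e$ times the energy, for all $f$. In particular, $R_e$ is at least the reciprocal of the total conductance at either endpoint. By the theorem of Foster [1949], $\sum_ec_eR_e$ equals the number of nodes minus the number of components.

Let $\mathcal E(f)$ be the energy when every edge of every unit has conductance 1, so that $\mathcal E(\mathbf 1_S)=d(S)$. We use the parameters

$$\alpha=\Big(\frac{\varepsilon}{32m^2}\Big)^2,\qquad D=\Big\lceil\frac{768m}{\alpha}\Big\rceil,\qquad h=96m^2D^2,\qquad L=4608m^2h,$$

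$$p=\frac{\varepsilon}{1000m^2L},\qquad q=\frac{ph}{24},\qquad s=\lceil\log_2(128L)\rceil .$$

All unspecified choices below are made by a fixed deterministic rule.

### 2.2 Tree Exchange procedure

The procedure receives a nonempty set $\mathcal C$ of *current* units, a disjoint set $\mathcal D$ of *later* units, and a tree $\tau$ containing all their nodes. It returns a random tree $\tau'$ containing the nodes of the later units.

**Skeleton.** The *hull* of a node set is the smallest subtree of $\tau$ containing it. The *skeleton* is the hull of the nodes of $\mathcal D$, or a single node if $\mathcal D$ is empty. A skeleton node is a *junction* if it belongs to a later unit or its skeleton degree is not two. The junctions divide the skeleton into at most $4m|\mathcal D|$ paths, called *corridors*.

Root $\tau$ at a junction. Let $\prec_1$ be a depth-first preorder, and let $\prec_2$ be the preorder that visits children in the opposite order. A node outside the subtree of $v$ precedes $v$ in at least one of these orders.

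**Lists and groups.** An *end* is a pair consisting of a current unit and one of its nodes. There are at most $2m|\mathcal C|$ ends. The *foot* of an end is the skeleton node nearest to it.

For each junction, list the ends with that foot in the order $\prec_1$. For each corridor, list the ends whose feet are interior to it, from the top foot to the bottom foot, breaking ties by $\prec_1$. This gives at most $8m|\mathcal D|+1$ lists. Cut each list into *groups* of $D$ consecutive ends, the last group possibly smaller.

The ordering has the following *interval property*. For each edge $t$ of $\tau$, at most one list has ends on both sides of $t$, and in that list the ends below $t$ are consecutive. Consequently, $t$ lies in the hulls of at most two groups.

**Fragile edges.** A corridor edge $t$ divides its corridor's list into an upper and a lower part. The *window* of $t$ consists of the $L$ ends nearest to $t$ in each part, or the whole part if it is shorter. We call $t$ *loaded* if at least $h$ current units have both an end in the window and nodes on both sides of $t$.

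An edge of $\tau$ is *fragile* if it is loaded or lies outside the skeleton. A group is fragile if every edge of its hull is fragile.

**Step 1:** Choose a mode uniformly from $\{0,1,2,3\}$. Only ends in corridor lists can be *eligible*, and in mode 0 none is. Consider such an end, with foot $v$.

- In mode $i\in\{1,2\}$, its *exchange edge* is the corridor edge just above $v$. It is eligible if its unit has a node preceding $v$ in $\prec_i$.
- In mode 3, its exchange edge is the corridor edge just below $v$. It is eligible if its unit has a node below that edge.

**Step 2:** Select each eligible end independently with probability $p$. Delete the exchange edges of the selected ends. Add the edges of every unit that has a selected end.

**Step 3:** Return an inclusion-minimal subtree $\tau'$ of the resulting graph that contains the nodes of $\mathcal D$.

**Proposition 2.**

*The graph formed in Step 2 is connected. Each unit is added with probability at most $2mp$. Each fragile edge is absent from $\tau'$ with probability at least $q$, and with probability at least $1/4$ if it lies outside the skeleton.*

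**Proof:**

Only skeleton edges are deleted, so every end remains connected to its foot.

In mode $i\in\{1,2\}$, consider a component of $\tau$ minus the deleted edges that does not contain the root. Its top node $v$ is the foot of a selected end. The unit of that end joins the component to one whose top node precedes $v$ in $\prec_i$. Induction along $\prec_i$ gives connectivity.

In mode 3, we show from the bottom up that all nodes below a deleted edge $t$ remain connected to its upper endpoint. By the claim for the deleted edges below $t$, these nodes are connected to one another. The unit that caused the deletion of $t$ joins one of them to its upper endpoint.

The bound $2mp$ is a union bound. In mode 0 only skeleton edges survive, which proves the claim for edges outside the skeleton, since $q\le1/4$.

Now let $t$ be loaded. For each of $h$ units witnessing this, choose a half of the window in which it has an end, and mark its end nearest to $t$ in that half. A marked end below $t$ is eligible in mode 1 or 2, and one above $t$ is eligible in mode 3. So at least $h/3$ marked ends lie in the same half and are eligible in a common mode. In that mode, the exchange edge of each is either $t$ or lies between its foot and $t$.

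Condition on this mode. For each of these marked ends $x$, consider the event that $x$ is selected and no other unit with an end in that half of the window is added. These events are disjoint, and each has probability at least $p(1-2mpL)\ge p/2$.

Suppose the event for $x$ occurs and $t$ is not deleted. Consider the part of $\tau$ between $t$ and the exchange edge of $x$, including the subtrees hanging from it. It contains no node of $\mathcal D$. Its ends lie between $t$ and $x$ in the list, so it contains no node of an added unit. It is therefore attached to the rest of the graph only by $t$, and minimality excludes $t$ from $\tau'$. The total probability is at least $\frac14\cdot\frac h3\cdot\frac p2=q$. ♦

We next define two kinds of units that we will be able to sign.

A current unit is *local* if all its ends lie in one corridor list and their positions differ by less than $2L$. It is **short** if, in addition, no end of an added unit lies between its first and last ends, inclusive. By the interval property,

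$$\text{each edge of }\tau\text{ lies in the hulls of at most }4L\text{ local units.}\tag{2.2}$$

On each fragile group, place a star joining its first end to its other ends by edges of conductance $mD$. Let $\mathcal H(f)$ be the total energy of these stars, where each end takes the value of $f$ at its node. A current unit is **meshed** if each of its edges $uv$ satisfies

$$(f_u-f_v)^2\le\alpha\,\big(\mathcal E(f)+\mathcal H(f)\big)\quad\text{for all }f\in\mathbb R^N.\tag{2.3}$$

A unit *fails* if it is neither short nor meshed.

**Proposition 3.**

*The expected number of current units that fail is at most $|\mathcal C|/64+L|\mathcal D|$.*

**Proof:**

We count three types of failing units.

(i) *Local units.* A local unit is not short with probability at most $2L\cdot2mp\le1/192$.

(ii) *Nonlocal units with an end in a nonfragile group.* Call such an end *exposed*. It lies in a corridor list, and the hull of its group contains an unloaded corridor edge.

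Say that an end in a corridor list *points down* if its unit has another end that is at least $L$ positions lower in the list, or is outside the list and below the corridor. Define *points up* symmetrically. Every exposed end points down or up.

Let $x$ be an exposed end that points down, and let $t$ be an unloaded corridor edge in the hull of its group. Every downward-pointing end in the upper half of the window of $t$ belongs to a unit with nodes on both sides of $t$. So there are fewer than $2mh$ such ends.

The edge $t$ is within $D\le L/2$ positions of $x$. Hence the $L/2$ positions ending at $x$ contain at most $2mh+D\le3mh$ downward-pointing ends. Apply this to the last exposed downward-pointing end in any run of at most $L/2$ positions, and argue symmetrically for upward-pointing ends. The run contains at most $6mh$ exposed ends.

At most $4m|\mathcal C|/L+4m|\mathcal D|$ runs cover the corridor lists. The number of units of this type is thus at most $|\mathcal C|/192+24m^2h|\mathcal D|$.

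(iii) *Units with all their ends in fragile groups.* Form an electrical network whose nodes are the $n'$ ends in fragile groups, regarded as distinct. Include the stars, and include with conductance 1 the edges of every unit whose ends are all among these nodes.

Suppose there are $g'\ge1$ fragile groups. A leaf of a star has total conductance at most $mD+m$. So each of the $n'-g'$ star edges has $c_eR_e\ge1-1/D$. By Foster's theorem, the resistances of the edges of the units sum to at most

$$n'-1-(n'-g')(1-1/D)\le g'-1+n'/D\le 4m|\mathcal C|/D+8m|\mathcal D|.$$

A unit whose edges all have resistance at most $\alpha$ satisfies (2.3). Hence at most $|\mathcal C|/192+D|\mathcal D|$ units of this type fail.

Adding the three bounds and using $24m^2h+D\le L$ completes the proof. ♦

### 2.3 Choosing the levels

Suppose each unit $g$ has a nonnegative integer *level* $\ell_g$, and let $\mathcal C_j$ be the set of units of level $j$. For each residue modulo $s$ we make one *pass*. The pass starts with its own copy of $T$ and visits the nonempty levels of that residue in increasing order. In *phase* $j$, it applies the Tree Exchange procedure with

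$$\mathcal C=\mathcal C_j,\qquad \mathcal D=\mathcal C_{j+s}\cup\mathcal C_{j+2s}\cup\cdots,$$

and hands $\tau'$ to its next phase. Each unit is current in exactly one phase. By Proposition 3,

$$\mathbf E\sum_{g\text{ fails}}2^{\ell_g}\le\Big(\frac1{64}+2L\,2^{-s}\Big)\sum_g2^{\ell_g}\le\frac1{32}\sum_g2^{\ell_g}.\tag{2.4}$$

This inequality controls failures only on a weighted average. We now choose the levels so that it controls each unit.

Given a real vector $y\ge0$, round each $y_g$ independently to $\lfloor y_g\rfloor$ or $\lceil y_g\rceil$, with mean $y_g$, and call the result $\ell_g$. A *history* consists of these levels, the tree $T$, and all random choices in the passes. Let $\varphi_g(y)$ be the probability that $g$ fails.

**Proposition 4.**

*Some vector $y$ satisfies $\varphi_g(y)\le1/2$ for every unit $g$.*

**Proof:**

Since $|\ell_g-y_g|<1$, inequality (2.4) gives

$$\sum_g2^{y_g}\varphi_g(y)\le\frac18\sum_g2^{y_g}.\tag{2.5}$$

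Choose an integer $J\ge1$ with $2^J\ge|\mathcal U|$. The distribution of the levels depends continuously on $y$, and so does each $\varphi_g$. By Brouwer's theorem, the map

$$y_g\mapsto\min\{J,\max\{0,\;y_g+\varphi_g(y)-\tfrac12\}\}$$

has a fixed point in $[0,J]^{\mathcal U}$. At this point, $y_g>0$ implies $\varphi_g\ge1/2$, and $\varphi_g>1/2$ implies $y_g=J$.

Suppose some $\varphi_g$ exceeds $1/2$. Then the units with $y_g>0$ carry at least half of $\sum_g2^{y_g}$. The left side of (2.5) is then at least a quarter of that sum, a contradiction. ♦

Fix this vector $y$. Let $\mathcal U_1$ consist of the units that are meshed with probability at least $1/4$, and let $\mathcal U_2=\mathcal U\setminus\mathcal U_1$. Each unit of $\mathcal U_2$ is short with probability at least $1/4$.

The *tree edges* of a history are the edges of the $s$ copies of $T$ and the edges of the added units, all regarded as distinct. A tree edge that has been dropped never returns. Let $X(S)$ be the expected number of tree edges in the cutset of $S$. Then

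$$X(S)\le s\,\mathbf E[d_T(S)]+2mp\,d(S).\tag{2.6}$$

Whenever a tree edge is fragile, it is dropped with probability at least $q$, conditional on the past. It can be dropped only once. Counting pairs that consist of a phase and an edge of its tree in the cutset of $S$, we obtain

$$\mathbf E[\text{pairs with a fragile edge}]\le X(S)/q,\qquad \mathbf E[\text{pairs with a nonskeleton edge}]\le4X(S).\tag{2.7}$$

Neither bound depends on the number of phases.

### 2.4 Signing the units

**Proposition 5.**

*The units of $\mathcal U_1$ have signs such that, for all $S$,*

$$\Big|\sum_{g\in\mathcal U_1}\xi_gd_g(S)\Big|\le\frac\varepsilon4\Big(d(S)+\frac{2mD^2}{q}X(S)\Big).$$

**Proof:**

Define the quadratic form $Q(f)=\mathcal E(f)+\mathbf E\sum_{\text{phases}}\mathcal H(f)$. Taking expectations in (2.3) shows that $(f_u-f_v)^2\le4\alpha Q(f)$ for every edge $uv$ of a unit in $\mathcal U_1$.

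A star contributes to $\mathcal H(\mathbf 1_S)$ only if $S$ separates its group, and then it contributes at most $mD^2$. In that case the hull of the group contains a fragile edge in the cutset of $S$. Each edge lies in the hulls of at most two groups, so (2.7) gives

$$Q(\mathbf 1_S)\le d(S)+2mD^2X(S)/q.\tag{2.8}$$

For each $g\in\mathcal U_1$, concatenate the signed incidence vectors of its edges, padded with zeros, into a vector $b_g\in(\mathbb R^N)^m$. For $F=(f^1,\dots,f^m)$, put $\widehat Q(F)=m\sum_iQ(f^i)$. The Cauchy–Schwarz inequality gives

$$\sum_{g\in\mathcal U_1}(b_g\cdot F)^2\le\widehat Q(F),\qquad (b_g\cdot F)^2\le4\alpha\widehat Q(F).$$

In particular, each $b_g$ lies in the range of $\widehat Q$. Apply the signing theorem, with $\sigma=4\alpha$, to the vectors $\widehat Q^{-1/2}b_g$ in that range. We obtain signs with

$$\Big|\sum_{g\in\mathcal U_1}\xi_g(b_g\cdot F)^2\Big|\le8\sqrt\alpha\,\widehat Q(F)\quad\text{for all }F.$$

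Take $F$ equal to $\mathbf 1_S$ in block $i$ and zero elsewhere, and sum over $i$. The result is $|\sum\xi_gd_g(S)|\le8m^2\sqrt\alpha\,Q(\mathbf 1_S)=\frac\varepsilon4Q(\mathbf 1_S)$. Now use (2.8). ♦

We sign the short units from high levels to low levels, choosing each sign to oppose the imbalance already accumulated along the unit's corridor.

**Proposition 6.**

*The units of $\mathcal U_2$ have signs such that, for all $S$,*

$$\Big|\sum_{g\in\mathcal U_2}\xi_gd_g(S)\Big|\le224\,mL\,X(S).$$

**Proof:**

In a given phase, call a path of $\tau$ *bare* if its interior nodes have degree two and belong to no current or later unit. We use two observations.

(a) A bare path either disappears entirely or is bare in the next phase of the pass. Its edges are all inside the skeleton or all outside it. A tree path between nodes of current units contains all of its edges or none.

(b) If $g$ is short, the skeleton edges in its hull form a possibly empty path $P_g$. This path either disappears entirely or is bare in the next phase.

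For (b), note that the interior nodes of $P_g$, and the subtrees hanging from them, contain no node of a later unit or an added unit. The claims about the next phase, in both (a) and (b), then follow from the minimality of $\tau'$.

*Choosing the signs.* Let $g$ be current in phase $j$. For a skeleton edge $t$ of that phase, let $n_g(t)\le m$ be the number of edges of $g$ whose tree path contains $t$. For every other tree edge put $n_g(t)=0$.

We will give each $g\in\mathcal U_2$ a sign $\xi_g$ and a random weight $w_g\in[0,8]$. The weight has mean 1 and vanishes unless $g$ is short. In each history, define

$$\beta_j(t)=\sum_{g\in\mathcal U_2\cap\mathcal C_j}\xi_gw_gn_g(t),\qquad \beta_{>j}(t)=\sum_{i>j}\beta_i(t).$$

Process the units in nonincreasing order of $y_g$. Consider a history in which $g$ is short and has level $j$. By (a) and (b), $\beta_{>j}(t)$ has the same value $\gamma_g$ for all $t\in P_g$. Set $\gamma_g=0$ if $P_g$ is empty.

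The value $\gamma_g$ involves only units of level at least $j+s$. Since $s\ge2$, those units have strictly larger $y$-values, and have already been processed.

One of the events $\{g\text{ short},\gamma_g\le0\}$ and $\{g\text{ short},\gamma_g>0\}$ has probability at least $1/8$. Choose such an event. Set $\xi_g=1$ for the first event and $\xi_g=-1$ for the second. Let $w_g$ be the indicator of the event divided by its probability.

Put $B=32mL$. By (2.2), $|\beta_j(t)|\le B$. By construction, $\beta_j(t)\beta_{>j}(t)\le0$. Downward induction on $j$ shows that, in every history,

$$|\beta_{>j}(t)|\le B\quad\text{for all integers } j\text{ and all }t.\tag{2.9}$$

*Bounding a cutset.* Fix $S$ and a history, and call a tree edge in the cutset of $S$ a *crossing*. At the start of each phase, pair off unpaired crossings on each maximal bare path until at most one remains. By (a), paired crossings stay on a common bare path or disappear together.

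Call the unpaired crossings in the current tree *active*. Two nodes of current units are separated by $S$ exactly when their tree path contains an odd number of active crossings.

An active crossing is *steady* in a phase if it is a skeleton edge and is still active in the next phase of the pass. Otherwise it is *unsteady*. By (b), the hull of a short unit $g$ contains at most one steady crossing. If the hull contains no unsteady crossing, then

$$d_g(S)=\sum_{t\text{ steady}}n_g(t).$$

In any case, both sides lie between $0$ and $m$. Using (2.2) and $w_g\le8$, we obtain

$$\Big|\sum_{g\in\mathcal U_2}\xi_gw_gd_g(S)-\sum_t\ \sum_{j:\ t\text{ steady in phase }j}\beta_j(t)\Big|\le B\cdot\#\{(t,j):t\text{ unsteady in phase }j\}.\tag{2.10}$$

For a fixed crossing $t$, the phases in which it is active and remains active are consecutive within its pass. In those of them in which it is not steady, it lies outside the skeleton and $\beta_j(t)=0$. Its inner sum in (2.10) is therefore a difference of two tail sums, and has absolute value at most $2B$ by (2.9).

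A crossing is unsteady only in its last active phase or when it lies outside the skeleton. By (2.7), the right side of (2.10) has expectation at most $5BX(S)$. Taking expectations and using $\mathbf E w_g=1$ gives the bound $7BX(S)=224mLX(S)$. ♦

**Proof of Theorem 1:**

Add the bounds of Propositions 5 and 6 and substitute (2.6). The coefficient of $d(S)$ is

$$\frac\varepsilon4\Big(1+\frac{96m^2D^2}{h}\Big)+448m^2Lp=\frac\varepsilon2+0.448\,\varepsilon\le\varepsilon .$$

The coefficient of $\mathbf E[d_T(S)]$ is $s\,(\varepsilon mD^2/(2q)+224mL)$. We have $D=O(m^5\varepsilon^{-2})$, $L=O(m^{14}\varepsilon^{-4})$, $1/q=O(m^4/\varepsilon)$, and $s=O(m/\varepsilon)$. So this coefficient is $O(m^{16}\varepsilon^{-5})$. ♦

### 2.5 Dividing a system into k parts

Call a system *$\kappa$-connected* if $d(S)\ge\kappa$ for all $\emptyset\ne S\ne N$. A partition of the system into $k$ parts is *$\varepsilon$-even* if every part has between $(1-\varepsilon)d(S)/k$ and $(1+\varepsilon)d(S)/k$ edges in the cutset of every $S$.

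**Theorem 7.**

*There are absolute constants $C_1,C_2$ such that the following hold for every $\kappa$-connected system and $0<\varepsilon\le1$.*

*(i) If $k$ is a power of two and $\kappa\ge C_1m^{16}\varepsilon^{-6}k$, the system has an $\varepsilon$-even partition into $k$ parts. Moreover, a unit that occurs $a$ times in the system occurs at most $\lceil a/k\rceil$ times in each part.*

*(ii) For any $k$, if $\kappa\ge C_2m^{16}\varepsilon^{-7}k$, the system has an $\varepsilon$-even partition into $k$ parts.*

**Proof:**

We use the standard method of repeated halving with geometrically growing errors.

(i) Let $k=2^t$ and $\eta_i=(6C_0m^{16}2^i/\kappa)^{1/6}$. For large enough $C_1$, we have $\sum_{i<t}2\eta_i\le\varepsilon/2$ and $\kappa\ge4k$. We show by induction that, after $i$ halvings, the cutset function $d'$ of each part satisfies

$$2^{-i}d(S)\prod_{j<i}(1-2\eta_j)\le d'(S)\le2^{-i}d(S)\prod_{j<i}(1+2\eta_j).$$

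Such a part is $\kappa2^{-i-1}$-connected. A $2j$-edge-connected graph has $j$ edge-disjoint spanning trees (Nash-Williams [1961], Tutte [1961]). So the edges of the part contain at least $\kappa2^{-i}/6$ such trees. Let $T$ be uniform among them; then $\mathbf E[d_T(S)]\le6\cdot2^id'(S)/\kappa$.

Pair off identical units as far as possible, and give the members of each pair opposite signs. Sign the remaining units by Theorem 1, with accuracy $\eta_i$. The imbalance in each cutset is at most $2\eta_id'(S)$, which completes the induction. The final products lie between $1-\varepsilon$ and $1+\varepsilon$.

(ii) Apply (i) with accuracy $\varepsilon/3$ and $2^t$ parts, where $4k/\varepsilon\le2^t<8k/\varepsilon$. Merge these into $k$ classes, each with $\lfloor2^t/k\rfloor$ or $\lceil2^t/k\rceil$ parts. These numbers lie within a factor $1\pm\varepsilon/4$ of $2^t/k$. ♦

## 3. Worst-case Analysis of Splitting for SND problems

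Theorem 7 requires every cutset to be large. An SND problem can have Steiner nodes of small degree, and clusters of terminals that are only weakly connected to one another. Paths between highly connected terminals may need to pass through both. This section accounts for those paths.

### 3.1 Preliminaries

*Splitting off* two edges $uz$ and $zv$ replaces them by an edge $uv$; loops are discarded. Edge-disjoint subnetworks of the new graph correspond to edge-disjoint subnetworks of the old graph, with at least the same connectivities.

We use the theorem of Mader [1978]. If $z$ has positive degree other than three and is incident to no bridge, then some pair of edges at $z$ can be split off without changing $\lambda(u,v)$ for any $u,v\ne z$. An Eulerian graph has no bridges, so any one of its nodes can be split off completely.

### 3.2 Eulerian networks and networks with edge duplication

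**Theorem 8.**

*There is an absolute constant $C_3$ such that, for all $0<\varepsilon<1$ and $k\ge1$, every Eulerian network $G$ has edge-disjoint subnetworks $G_1,\dots,G_k$ with*

$$\lambda_{G_i}(u,v)\ge(1-\varepsilon)\frac{\lambda_G(u,v)}k-C_3\varepsilon^{-9}\quad\text{for all }i\text{ and all }u\ne v.\tag{3.1}$$

**Proof:**

As in the forest packing arguments of Lau [2005] and Chekuri and Shepherd [2008], we contract one side of a small cutset. Put

$$M=\lceil2/\varepsilon\rceil,\qquad\kappa=\lceil C_2(2/\varepsilon)^7k(M+1)\rceil,\qquad\Lambda=4(M+1)\kappa.$$

We prove (3.1) with the additive term $3\Lambda/k=O(\varepsilon^{-9})$, by induction on the number of nodes.

Let $A$ be an inclusion-minimal nonempty node set with $d_G(A)<2\kappa$; possibly $A=N$. The bound is trivial for pairs separated by $A$.

*Pairs outside $A$.* If $A\ne N$, contract $A$ to one node and split that node off completely. The result is a smaller Eulerian graph in which no connectivity between nodes of $N\setminus A$ has decreased. Divide it by induction.

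The splitting pairs up the edges leaving $A$. To transfer the division to $G$, we must join the two edges of each pair by a trail inside $A$, with all these trails edge-disjoint. If $|A|=1$, nothing more is needed, so assume $|A|\ge2$.

*Dividing the inside.* Let $H=G[A]$. Every nonempty proper subset $S$ of $A$ has $d_G(S)\ge2\kappa$. Therefore

$$2d_H(S)=d_G(S)+d_G(A\setminus S)-d_G(A)>2\kappa .$$

Also $\lambda_H(u,v)\ge\lambda_G(u,v)-\kappa$ for $u,v\in A$, since a $u$–$v$ path that leaves $A$ uses two edges of its cutset.

By Theorem 7(ii) with $m=1$, the graph $H$ has an $(\varepsilon/2)$-even partition into $k(M+1)$ parts. Form $H_1,\dots,H_k$ from $M$ parts each, and a reserve $Z$ from the other $k$ parts. Then, for all $S\subseteq A$,

$$\frac{1-\varepsilon}kd_H(S)\le d_{H_i}(S)\le\frac2kd_H(S),\qquad d_Z(S)\ge\frac{d_H(S)}{2(M+1)}.\tag{3.2}$$

If $d_G(A)=0$, Menger's theorem finishes the proof. Assume otherwise.

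*Routing the trails.* Contract $N\setminus A$ to a node $z$, and fix $a\in A$. By the minimality of $A$, there are $d_G(A)$ edge-disjoint $z$–$a$ paths. Choose an inclusion-minimal set $P\subseteq E(H)\setminus Z$ such that $Z$, $P$, and the edges at $z$ still contain this many paths. Call the graph formed by these edges $H^*$.

Each edge at $z$ begins exactly one of the paths. Joining paths at $a$ gives the required trails, and inside $A$ they use only $Z\cup P$. We give the $i$th subnetwork its trails together with $H_i\setminus P$.

*Pairs inside $A$.* Call a set containing $z$ but not $a$ *tight* if its cutset in $H^*$ has exactly $d_G(A)$ edges. Tight sets are the sides of minimum $z$–$a$ cuts, so they are closed under union and intersection. The set $\{z\}$ is tight. By the minimality of $P$, each edge of $P$ leaves some tight set. By (3.2), each tight set $Y$ satisfies $d_H(Y\setminus\{z\})\le\Lambda$.

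Let $u,v\in A$. If a tight set separates them, then $\lambda_G(u,v)\le\Lambda+\kappa$ and the bound is trivial.

Otherwise, let $Y_1$ be the union of the tight sets containing neither node. Let $Y_2$ be the intersection of the tight sets containing both, or $A\cup\{z\}$ if there are none. The set $R=Y_2\setminus Y_1$ contains $u$ and $v$, and $d_H(R)\le2\Lambda$. Every edge of $P$ has an endpoint in $Y_1$ or outside $Y_2$.

Thus every $u$–$v$ path of $H_i$ that uses $P$ must leave $R$ and return. By (3.2), at most $2\Lambda/k$ edge-disjoint paths do so. Therefore

$$\lambda_{H_i\setminus P}(u,v)\ge\frac{1-\varepsilon}k\big(\lambda_G(u,v)-\kappa\big)-\frac{2\Lambda}k\ge\frac{1-\varepsilon}k\lambda_G(u,v)-\frac{3\Lambda}k .\qquad ♦$$

**Corollary 9.**

*There are absolute constants $C$ and $C_4$ with the following property. Suppose that either*

*(a) $\lambda_G(u,v)\ge Ckr_{uv}$ for all pairs, or*

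*(b) for some $0<\varepsilon\le1$, $\lambda_G(u,v)\ge k\,[(1+\varepsilon)r_{uv}+C_4\varepsilon^{-9}]$ for all pairs with $r_{uv}>0$.*

*If $G$ is Eulerian, it contains $k$ edge-disjoint feasible designs. For arbitrary $G$, the same holds after adding one parallel copy of each edge of a suitable forest.*

**Proof:**

For (b), apply Theorem 8 with accuracy $\varepsilon/2$, and note that $(1-\varepsilon/2)(1+\varepsilon)\ge1$. Condition (a) with $C=2+C_4$ implies (b) with $\varepsilon=1$.

Every maximal spanning forest contains a subforest whose odd-degree nodes are exactly those of $G$. Duplicating that subforest makes $G$ Eulerian. ♦

The coefficient of $kr_{uv}$ in (b) cannot be less than one. The next example shows that an additive term is also necessary.

**Example 1.** Take a ring on $n$ nodes with $k-1$ copies of each edge, where $n>k\ge2$, and require one path between every pair. The network is Eulerian and all connectivities equal $2k-2$. Its $(k-1)n$ edges cannot contain $k$ disjoint spanning trees. ♦

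The corollary extends to *proper* requirement functions. These are nonnegative integer functions with $f(\emptyset)=0$, $f(S)=f(N\setminus S)$, and $f(S\cup S')\le\max\{f(S),f(S')\}$ for disjoint $S,S'$.

**Corollary 10.**

*If $G$ is Eulerian, $f$ is proper, and $d_G(S)\ge Ckf(S)$ for all $S$, then $G$ has $k$ edge-disjoint subnetworks, each with at least $f(S)$ edges in the cutset of every $S$.*

**Proof:**

We use the cut tree argument of Gabow, Goemans, and Williamson [1998]. Put $r_{uv}=\lfloor\lambda_G(u,v)/(Ck)\rfloor$ and take a Gomory–Hu tree of $G$. Given $\emptyset\ne S\ne N$, delete the tree edges that leave $S$.

The set $S$ is a disjoint union of the resulting components. The complement of each component is a disjoint union of sides of deleted edges. By properness, some deleted edge $uv$ has a side $S'$ with $f(S)\le f(S')$. Since $d_G(S')=\lambda_G(u,v)$, we get $f(S)\le r_{uv}$. Now apply Corollary 9(a). ♦

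### 3.3 Unitary problems without edge duplication

Units with more than one edge allow us to keep a component of odd-degree Steiner nodes intact. Let $N_+$ be the set of terminals. Let $\nu$ be the largest number of nodes of odd degree in $G$ that lie in one component of $G-N_+$, and put $\Delta=2\nu+1$. The terminals may have any degrees, and the components may have any size.

**Theorem 11.**

*Let $0<\varepsilon<1$, and suppose $\lambda_G(u,v)\ge C_2\Delta^{17}\varepsilon^{-7}k$ for all distinct terminals $u,v$. Then $G$ has edge-disjoint subnetworks $G_1,\dots,G_k$ such that, for all $i$ and all distinct terminals,*

$$\lambda_{G_i}(u,v)\ge\frac{1-\varepsilon}{\Delta^2}\cdot\frac{\lambda_G(u,v)}k .$$

*Consequently, the packing conjecture holds for unitary problems with the constant $O(\Delta^{17})$.*

**Proof:**

We may assume $C_2\ge2$, so no bridge separates two terminals. Repeat the following operations while possible:

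- Delete a connected component of the graph that contains no terminal.
- Delete a bridge together with its terminal-free side.
- If neither operation applies, use Mader's theorem at a Steiner node of degree other than three.

These operations preserve connectivities between terminals. They do not merge Steiner components or increase the number of odd nodes in one. Indeed, the deleted side of a bridge contains an odd node, and only one remaining node changes parity.

At the end, every Steiner node has degree three. Each Steiner component has at most $\nu$ nodes, and hence at most $\nu+2\le\Delta$ edges to terminals.

Define a system on $N_+$ with $m=\Delta$. Each edge between terminals is a unit. Each Steiner component with at least two terminal neighbors gives a unit, namely a path through those neighbors.

Let $S\subset N_+$ separate $u$ from $v$. Place each Steiner component on the side of one of its neighbors. The resulting cutset has at most $\Delta\,d(S)$ edges, so $d(S)\ge\lambda_G(u,v)/\Delta$. Theorem 7(ii) therefore gives an $\varepsilon$-even partition of the system into $k$ parts. Let $G_i$ consist of the edges and Steiner components, with their incident edges, that correspond to part $i$.

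The set $S$ separates at least $(1-\varepsilon)d(S)/(k\Delta)$ units of each part. However the Steiner nodes are placed, each such unit contributes an edge of $G_i$ to the cutset. Menger's theorem gives the stated bound.

In a unitary problem, the pairs with positive requirement connect all the terminals. So $\lambda_G(u,v)\ge C'kr_{uv}$ for all pairs implies that all terminals are pairwise $C'k$-connected. Taking $\varepsilon=1/2$ and $C'=2^7C_2\Delta^{17}$ proves the last statement. ♦

Two special cases are worth noting.

(i) **No odd Steiner nodes.** Here $\Delta=1$ and the division is asymptotically lossless. This case includes all unitary problems without Steiner nodes.

(ii) **Pairwise nonadjacent Steiner nodes.** Here $\Delta\le3$, so the conjecture holds for these unitary problems with an absolute constant.

### 3.4 The cutset relaxation without edge duplication

The linear programming relaxation of the cutset formulation chooses $x\in[0,1]^E$ so that the total value $d_x(S)$ in each cutset meets its requirement. For uniform requirements, Hershkowitz, Klein, and Zenklusen [2024] and Kumar and Swamy [2025] round $x$ at no added cost and with a constant loss in connectivity. Kumar and Swamy ask about more general requirements. Pritchard [2010] observed that a splitting theorem yields such a rounding, by selecting the cheapest part.

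**Corollary 12.**

*There is an absolute constant $C_5$ with the following property. Let $0<\varepsilon<1$, let $c\ge0$ be edge costs, and let $x\in[0,1]^E$ satisfy $d_x(S)\ge C_5\varepsilon^{-6}$ for all $\emptyset\ne S\ne N$. Then some $F\subseteq E$ costs at most $c\cdot x$ and satisfies $d_F(S)\ge(1-\varepsilon)d_x(S)$ for all $S$. In particular, if $x$ meets the requirements $r$, then $\lambda_F(u,v)\ge(1-\varepsilon)r_{uv}$ for all pairs.*

**Proof:**

Take $\lfloor kx_e\rfloor$ copies of each edge $e$. Choose $k$ to be a power of two so large that each cutset has at least $(1-\varepsilon/2)k\,d_x(S)$ copies. Apply Theorem 7(i) with $m=1$ and accuracy $\varepsilon/2$. Each part contains at most one copy of each edge and satisfies the cutset bound. The cheapest part costs at most $c\cdot x$. ♦

For nonuniform requirements, the loss cannot be bounded by an additive constant.

**Example 2.** Let $\kappa$ be odd. Take three terminals and $n$ triangles. In each triangle, join the $i$th corner to the $i$th terminal by $\kappa$ parallel edges of cost zero. Join each pair of corners by $(\kappa-1)/2$ edges of cost zero and one edge of cost one. Require $r=n\kappa$ paths between every two terminals.

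Set $x=1$ on the zero-cost edges and $x=1/2$ on the others. This solution is feasible, costs $3n/2$, and gives every cutset a value of at least $\kappa$.

Consider an integral solution of cost at most $3n/2$. Buying $j$ unit-cost edges in a triangle touches at most $j+1$ of its corners. So at most $5n/2$ corners are touched, and some terminal has at least $n/6$ untouched corners. That terminal, together with those corners, has a cutset of at most $n\kappa-n/6=r(1-\frac1{6\kappa})$ edges.

The loss is thus proportional to $r$. Taking $\kappa=1$ also shows that Corollary 12 needs its assumption on all cutsets, however large the terminals' requirements are. ♦

## 4. Conclusions

We have studied whether the fractional division used in connectivity-splitting models can be carried out with whole edges. In Eulerian networks it can, for all node pairs at once, with a loss that does not depend on the size of the network or the number of connectivity levels. The same holds in any network after duplicating one forest. For unitary problems without duplication, the loss depends on the network only through the number of odd-degree nodes in a Steiner component.

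The results leave three questions open. First, we have not proved Lau's conjecture for general networks. Keeping each Steiner component intact cannot suffice, because highly connected hypergraphs with large hyperedges need not contain two disjoint connected spanning subhypergraphs (Bang-Jensen and Thomassé [2003]). A full proof would have to divide large components.

Second, our use of the fixed point and signing theorems establishes existence only. We do not obtain a polynomial-time procedure.

Third, we have not optimized the exponents. When every cutset has value at least $\kappa$, Corollary 12 and Example 2 place the worst-case relative loss in connectivity between $\Omega(1/\kappa)$ and $O(\kappa^{-1/6})$.
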